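# The Price of Inheriting Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt and Brugger showed that the circuits of a polyhedron $P$ need not be projections of circuits of a given extension of $P$. We ask how many facets an extension needs if it is chosen so as to have the right circuits. The answers for the two possible inclusions are very different. If $P$ has dimension $d$ and an extension with $m$ facets, then it inherits all of its circuits from an extension with at most $(d-1)m$ facets, and this factor is optimal up to a constant. For polytopes, $5dm$ facets suffice to lift every circuit walk. In contrast, requiring that every circuit of the extension project to a circuit or to zero can rule out all savings: almost every projective image of an $N$-gon needs $N$ facets, although its extension complexity may be $O(\log N)$. The proof shows that if the circuits of $m$ inequalities project to more than $m$ directions in the plane, then these directions satisfy a multiplicative relation.

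## 1 Introduction

An *extension* of a polyhedron $P$ is a polyhedron $Q$ together with a linear map $\pi$ such that $\pi(Q)=P$. Extensions are useful because $Q$ can have exponentially fewer facets than $P$. The *circuits* of a polyhedron are the directions that can appear as edges when its facets are translated. They are the step directions of circuit augmentation schemes and of the walks that define the circuit diameter [5, 14].

Borgwardt and Brugger [4] began the study of how the two notions interact. They proved that exponentially many circuits of $P$ can fail to be images of circuits of $Q$. They also proved that the edge directions are the only circuits that $P$ inherits from *every* extension. In applications, however, the extension is ours to choose. Since $P$ is an extension of itself, a suitable choice always exists, and the issue is its size:

> *How many facets does an extension need in order to reproduce the circuits of $P$?*

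We give the background in Section 1.1, fix terminology in Section 1.2, and state our results in Section 1.3.

### 1.1 Motivation

The starting point of [4] was the fixed-shape partition polytope from clustering. No explicit inequality description of it is known, but it is a projection of a small transportation polytope. One would like to obtain its circuits from that extension, and [4] shows that this fails. This leaves open whether another small extension would work. The same can be asked for circuit walks, since edge walks lift to every extension.

Extensions with additional properties have been studied before. Kaibel and Walter [12] consider simple extensions, and Kaibel and Kukharenko [10] construct extensions of small diameter. Closest in spirit is the work of Pashkovich and Weltge [15], who require every vertex of $Q$ to project to a vertex of $P$ and show that this costs an extra facet for heptagons in general position. Bondar and Vavasis [3] analyze the circuits of one particular small extension of the regular polygon. To our knowledge, the sizes of extensions with prescribed projected circuits have not been considered.

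### 1.2 Notation and Definitions

**Circuits and flats.** All polyhedra, including extensions, are nonempty and pointed. A *flat* of a system $Ay=a,\ By\le b$ is a subspace $\ker A\cap\ker B_S$, where $B_S$ consists of any subset $S$ of the rows of $B$. The *circuits* of the system are the nonzero vectors in its one-dimensional flats. This is equivalent to the usual definition by support-minimality.

As in [4], the flats and the set of circuits $\mathcal C(Q)$ of a *polyhedron* $Q$ refer to a minimal description. They remain flats and circuits of every other description, and $\mathcal C(Q)$ contains all edge directions. For a face $F$, we write $\operatorname{lin}F$ for the linear space parallel to its affine hull.

**Complete and sound extensions.** We call an extension $(Q,\pi)$ of $P$

- *complete* if $\mathcal C(P)\subseteq\pi(\mathcal C(Q))$, that is, if $P$ inherits all of its circuits from $Q$;
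- *sound* if $\pi(\mathcal C(Q))\subseteq\mathcal C(P)\cup\{\mathbf 0\}$.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of facets of any extension. For a polytope of positive dimension, it equals the nonnegative rank of the slack matrix [19] and is attained by a polytope.

**Circuit walks.** A *circuit walk* in $P$ is a sequence $x^0,\dots,x^\ell$ of points of $P$ in which each step $g=x^j-x^{j-1}$ is a circuit and is maximal, meaning that $x^j+\varepsilon g\notin P$ for all $\varepsilon>0$. A circuit walk in an extension *lifts* this walk if it consists of $\ell$ consecutive subwalks, where the image of the $j$th moves from $x^{j-1}$ to $x^j$ along the segment between them. The image may pause but may not backtrack.

### 1.3 Contributions and Outline

We divide our question into three parts.

- (Q1) How small can a complete extension be?
- (Q2) How small can an extension be if all circuit walks lift to it?
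- (Q3) How small can a sound extension be?

After collecting some tools in Section 2, we answer (Q1) and (Q2) in Section 3. Every extension can be made complete by coupling several copies of it.

**Theorem 1.** *Let $P$ be a polyhedron of dimension $d\ge2$, and let $(Q,\pi)$ be an extension with $m$ facets. Then*
$$Q^{[d-1]}:=\{(y^1,\dots,y^{d-1})\in Q^{d-1}:\ \pi(y^1)=\dots=\pi(y^{d-1})\},$$
*with the projection to $\pi(y^1)$, is a complete extension of $P$ with at most $(d-1)m$ facets.*

So the exponential failures of inheritance in [4] can all be repaired at polynomial cost. The factor $d-1$ has the right order in every dimension, and it is asymptotically within a factor of two of the best possible.

**Theorem 2.** *For every $d\ge3$, there are $d$-polytopes $P$ of arbitrarily large extension complexity whose complete extensions all have at least $\frac1{45}(d-1)\operatorname{xc}(P)$ facets. The $d$-dimensional cross-polytope has extension complexity at most $2d$, and its complete extensions have at least $(1-o(1))d^2$ facets.*

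Completeness does not say that the preimage of a circuit is a feasible direction at the point where it is needed. This can be arranged with the same order of size.

**Theorem 3.** *Let $P$ be a polytope of dimension $d\ge2$ that is the projection of a polytope with $m$ facets. Then $P$ has an extension with at most $5dm$ facets to which every circuit walk in $P$ lifts. Each step is replaced by $O(m^2\log m)$ steps, and walks between vertices lift to walks between vertices.*

In Section 4 we turn to (Q3), where the worst possible behavior occurs already in the plane. Let $P=\{x\in\mathbb R^2: a_i^\top x\le1,\ i\in[N]\}$ be an $N$-gon with polar $P^\circ=\operatorname{conv}\{a_1,\dots,a_N\}$. For $v$ in the interior of $P^\circ$, the polygon
$$P_v:=\{x\in\mathbb R^2:(a_i-v)^\top x\le1,\ i\in[N]\}$$
is the image of $P$ under the projective map $x\mapsto x/(1-v^\top x)$.

**Theorem 4.** *For every such $N$-gon $P$ and almost every $v$, all sound extensions of $P_v$ have at least $N$ facets, while $\operatorname{xc}(P_v)=\operatorname{xc}(P)$. In particular, for every $k\ge1$ there is a polygon with $N=2^{k+1}+2$ edges and extension complexity at most $3k+4$ that has no sound extension with fewer than $N$ facets.*

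The bound $N$ is attained by $P_v$ itself. We close with open questions in Section 5.

## 2 Preliminaries

Our arguments follow all flats through the projection, whatever their dimension.

**Lemma 1.** *Let $(Q,\pi)$ be an extension of $P$.*

1. *Every flat of $Q$ contains a flat with the same image on which $\pi$ is injective. In particular, the lines spanned by nonzero vectors of $\pi(\mathcal C(Q))$ are exactly the one-dimensional images of flats.*
2. *For every facet $F$ of $P$, the space $\operatorname{lin}F$ is the image of a flat of $Q$.*

*Proof.* Suppose that a flat $L$ contains a vector $w\ne\mathbf 0$ with $\pi(w)=\mathbf 0$. As $Q$ is pointed, some row $B_e$ of its inequalities has $B_ew\neq0$. Then $L=(L\cap\ker B_e)+\mathbb Rw$, so the smaller flat $L\cap\ker B_e$ has the same image. Iterating proves the first statement.

For the second, $G=Q\cap\pi^{-1}(F)$ is a face of $Q$ with $\pi(G)=F$. Hence $\operatorname{lin}G$ is a flat with image $\operatorname{lin}F$. ∎

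Redundant inequalities create additional circuits, which is why minimal descriptions are required. One more dimension turns all such inequalities into facets.

**Lemma 2.** *Let a possibly redundant system of $r$ inequalities define a full-dimensional polytope $R_0$. There is a polytope $R\subseteq R_0\times[0,1]$ with at most $r+2$ facets, one of which is $R_0\times\{0\}$, such that $(g,0)\in\mathcal C(R)$ for every circuit $g$ of the system.*

*Proof.* Translate $R_0$ so that $\mathbf 0$ is an interior point, and write the system as $c_e^\top y\le b_e$ with $\|c_e\|_2=1$. Among inequalities with the same normal, keep only a tightest one. This changes neither $R_0$ nor the flats. Let $\varepsilon=\min_eb_e>0$ and
$$R=\{(y,s):\ c_e^\top y\le(1-s)b_e+s\varepsilon\ \text{ for all }e,\quad 0\le s\le1\}.$$
Then $R$ is full-dimensional, each slice with fixed $s$ lies in $R_0$, and the slice $s=0$ equals $R_0$. For small $\eta>0$, each of the points $((\varepsilon+\eta)c_e,1)$, $(\mathbf 0,-\eta)$ and $(\mathbf 0,1+\eta)$ violates only the corresponding inequality. So the description is minimal. For every flat $L$ of the original system, $L\times\{0\}$ is therefore a flat of $R$. ∎

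Both of our lower bounds use the following family. Its extension is a variant of the reflection technique of Ben-Tal and Nemirovski [1]; see also [2, 11]. Let $f_0=0$, and for $j\ge1$ and $x\in\mathbb R$ let
$$f_j(x)=2^{j-1}s+f_{j-1}(s-3^{j-1}),\qquad\text{where } s=\max\{x,-x,1\}.$$
For $n,k\ge1$, fix $M>nf_k(3^k)$ and put
$$P_{n,k}=\Big\{(x,t)\in\mathbb R^n\times\mathbb R:\ \sum_{i=1}^nf_k(x_i)\le t\le M,\quad |x_i|\le3^k\ \text{ for all } i\Big\}.$$

**Lemma 3.** *The set $P_{n,k}$ is an $(n+1)$-polytope with $\operatorname{xc}(P_{n,k})\le3kn+2n+2$. For every $c\in\mathbb Z^n$ with $\|c\|_\infty<2^k$, it has a facet with normal $(c,-1)$. The polygon $P_{1,k}$ has $2^{k+1}+2$ edges.*

*Proof.* We claim that $f_j$ is convex and piecewise linear, that its slopes are exactly the integers of absolute value less than $2^j$, and that its breakpoints have absolute value at most $(3^j-1)/2$. If this holds for $j-1$, then $s\mapsto2^{j-1}s+f_{j-1}(s-3^{j-1})$ is convex and increasing. Its slopes are $1,\dots,2^j-1$, and its breakpoints lie in $(1,(3^j-1)/2]$. The claim for $j$ follows, and with it the statements on facets and edges.

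The same monotonicity shows by induction that $f_k(x)$ is the minimum of $\sum_{j=1}^k2^{j-1}s_j$ subject to
$$s_j\ge1\ \ (j\le k),\qquad s_k\ge\pm x,\qquad s_j\ge\pm(s_{j+1}-3^j)\ \ (j<k).\tag{1}$$
Using these $3k$ inequalities for each coordinate gives the extension. ∎

## 3 Small Extensions That Provide All Circuits

### 3.1 Fiber Powers

A circuit of $P$ is determined by $d-1$ facets. By Lemma 1, each of them comes from a flat of $Q$. These flats may lift the circuit in different ways, which is why inheritance can fail. We therefore give each facet its own copy of the auxiliary variables. Coupling polyhedra along common variables is a standard operation; see, e.g., [6].

Affine isomorphisms preserve circuits [4, Lemma 2], and hence circuit walks. So we may assume that
$$Q=\{(x,u)\in\mathbb R^d\times\mathbb R^k: Ax+Bu\le b\},\qquad\pi(x,u)=x,\tag{2}$$
where $Q$ is full-dimensional and the description is minimal.

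*Proof (of Theorem 1).* In these coordinates, $Q^{[d-1]}$ is the full-dimensional pointed polyhedron given by
$$Ax+Bu^i\le b\qquad(i\in[d-1]),$$
and it projects onto $P$. A row $e$ with $B_e=\mathbf 0$ gives the same inequality for every $i$, and we keep it only once.

We first check that the resulting description is minimal. Let $(x,u)$ lie in the relative interior of the facet $e$ of $Q$. If $B_e=\mathbf 0$, then this row is the only one that is tight at $(x,u,\dots,u)$. Otherwise, a small change of $u$ gives an interior point $(x,u')$ of $Q$. At the point with $u^i=u$ and $u^j=u'$ for $j\ne i$, the $i$th copy of row $e$ is the only tight inequality.

Consequently, a flat of $Q^{[d-1]}$ arises by choosing any flats $L_1,\dots,L_{d-1}$ of $Q$ and requiring $(x,u^i)\in L_i$ for all $i$. Its image is
$$\pi(L_1)\cap\dots\cap\pi(L_{d-1}).\tag{3}$$
If $g\in\mathcal C(P)$, then $\mathbb Rg=\operatorname{lin}F_1\cap\dots\cap\operatorname{lin}F_{d-1}$ for some facets $F_i$ of $P$. By the second part of Lemma 1, this line has the form (3). By the first part, applied to $Q^{[d-1]}$, the vector $g$ is the image of a circuit. ∎

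For the clustering application in [4], this means that a $d$-dimensional fixed-shape partition polytope inherits all of its circuits from the polytope of $d-1$ fractional assignments with a common clustering vector.

Zonotopes inherit only their edge directions from the cube [4, Corollary 4]. For them, the fiber power gives exactly the right circuits.

**Corollary 1.** *A zonotope of dimension $d\ge2$ with $n$ generators has a sound and complete extension with at most $2n(d-1)$ facets.*

*Proof.* Take $Q=[0,1]^n$. The image of a flat of $Q$ is the span of some generators. It is therefore an intersection of hyperplanes spanned by generators, and each such hyperplane is parallel to a facet. So every line of the form (3) is spanned by a circuit. Now apply Lemma 1 and Theorem 1. ∎

### 3.2 The Factor Is Necessary

A polyhedron with $m$ facets has at most $2^m$ flats. Hence a complete extension of a polytope with $K$ pairwise non-parallel circuits has at least $\log_2K$ facets. This is the analogue for circuits of Goemans' face-counting bound [9].

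*Proof (of Theorem 2).* Let $n=d-1\ge2$ and $k\ge2$, and put $L=2^{k-1}$ and $r=\lfloor n/2\rfloor$. Consider the integer vectors
$$h=(1,L,\dots,L^{r-1},h_{r+1},\dots,h_n)\qquad\text{with }0\le h_i<L^r\text{ for } i>r.$$
Each of them satisfies the equations $h_{i+1}=Lh_i$ for $i<r$. For each $i>r$, it also satisfies $h_i=\sum_{j\le r}c_{ij}h_j$, where the $c_{ij}$ are the digits of $h_i$ in base $L$. These are $n-1$ independent equations $c^\top h=0$ with $c\in\mathbb Z^n$ and $\|c\|_\infty<2^k$.

By Lemma 3, the corresponding vectors $(c,-1)$ and the vector $(\mathbf 0,-1)$ are facet normals of $P_{n,k}$. They are linearly independent and orthogonal to $(h,0)$, so $(h,0)$ is a circuit. We obtain $L^{r(n-r)}$ pairwise non-parallel circuits. Since $\operatorname{xc}(P_{n,k})\le5kn$, every complete extension has at least
$$(k-1)\lfloor n^2/4\rfloor\ \ge\ \frac{kn^2}{9}\ \ge\ \frac n{45}\operatorname{xc}(P_{n,k})$$
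facets. As $k\to\infty$, the number of facets of $P_{n,k}$ tends to infinity, and hence so does its extension complexity.

The cross-polytope is the image of a simplex with $2d$ facets. Its circuits are the normals of the hyperplanes spanned by vectors in $\{\pm1\}^d$. We count these hyperplanes through their connection with singular matrices (cf. [18]). Tikhomirov [17] proved that a uniformly random matrix in $\{\pm1\}^{d\times d}$ is singular with probability $p_d=(1/2+o(1))^d$.

The first $d-1$ rows are thus dependent with probability at most $p_d$, and their span contains at most $2^dp_d$ sign vectors in expectation. By Markov's inequality, for large $d$ at least a third of the $2^{d(d-1)}$ choices of these rows span a hyperplane with at most $2^{d+1}p_d=2^{o(d)}$ sign vectors. Each such hyperplane arises from only $2^{o(d^2)}$ choices. So there are at least $2^{(1-o(1))d^2}$ hyperplanes. ∎

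### 3.3 Lifting Circuit Walks

To lift walks, we use one copy of $Q$ to enforce feasibility. The other $d-1$ copies only select the direction, and we relax them so that they never block a step.

**Lemma 4.** *Let a system of $m$ inequalities define a polytope $G$, and let $\tau$ be a linear function. From every point of $G$, there is a circuit walk of the system to a vertex maximizing $\tau$ along which $\tau$ never decreases. It can be chosen with $O(m^2\log m)$ steps.*

*Proof.* While the current point is not a vertex, take a maximal step along an edge direction of its minimal face, oriented so that $\tau$ does not decrease. This reaches a vertex within $m$ steps, and improving edges then lead to an optimal vertex.

For the length bound, pass to slack variables and replace the edge walk by the walk from the following theorem of Natura [14]. In a standard form polytope with at most $m$ equations, every vertex is joined to an optimal vertex by a monotone circuit walk of length $O(m^2\log m)$. ∎

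Only the step count in Theorem 3 depends on [14].

*Proof (of Theorem 3).* Let $Q$ be a polytope as in (2). By Lemma 1, for each facet $F$ of $P$ there is a linear map $\rho_F$ such that
$$L_F=\{(x,\rho_F(x)):x\in\operatorname{lin}F\}$$
is a flat of $Q$. Choose $M>0$ with $\|\rho_F(g)\|_\infty\le M$ for all $F$ and all $g\in(P-P)\cap\operatorname{lin}F$. With new variables $p^i,q^i\in\mathbb R^k$ for $i\in[d-1]$, consider the system
$$Ax+Bu\le b,\qquad \mathbf 0\le p^i,q^i\le M\mathbf 1,\qquad Ax+B(p^i-q^i)\le M'\mathbf 1.\tag{4}$$
We take $M'$ so large that the third group is redundant. Then (4) defines $R_0=Q\times[0,M]^{2k(d-1)}$. Since $k<m$, Lemma 2 gives an extension $R$ of $P$ with at most $dm+4k(d-1)+2\le5dm$ facets. Every circuit walk of (4) is a circuit walk of $R$ in the facet $R_0\times\{0\}$. So it suffices to lift walks to (4).

Consider a step from $x$ to $x+g$ in $P$, and suppose that the lifted walk is at a point $(x,u,\mathbf 0,\mathbf 0)$. Choose facets with $\mathbb Rg=\bigcap_{i=1}^{d-1}\operatorname{lin}F_i$. Let $w^i=\rho_{F_i}(g)$, with positive and negative parts $w^i_+,w^i_-\ge\mathbf 0$. Define the linear injection
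$$\iota(\tau,u')=\big(\tau g,\ u',\ (\tau w^i_+)_i,\ (\tau w^i_-)_i\big).$$

The image of $\iota$ is a flat of (4). Indeed, rows of the third group impose $(x',p^i-q^i)\in L_{F_i}$ for all $i$, where $x'$ denotes the first component. This holds exactly when $x'=\tau g$ and $p^i-q^i=\tau w^i$ for some $\tau$. Rows of the second group impose $q^i_j=0$ where $w^i_j\ge0$, and $p^i_j=0$ where $w^i_j<0$. Together these equations cut out the image of $\iota$.

Imposing further rows from the first group shows that $\iota$ maps the circuits of the system
$$G=\{(\tau,u'):A(x+\tau g)+Bu'\le b\}$$
to circuits of (4). Since the step in $P$ is maximal, the maximum of $\tau$ on $G$ is $1$. Take the walk from $(0,u)$ given by Lemma 4, and map it by $(\tau,u')\mapsto(x,\mathbf 0,\mathbf 0,\mathbf 0)+\iota(\tau,u')$. The resulting walk stays in $R_0$, because $0\le\tau\le1$ and $\|w^i\|_\infty\le M$. Its steps are maximal, because any longer step violates the first group of (4). Its image in $P$ moves from $x$ to $x+g$ without backtracking.

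Finally, decrease the nonzero coordinates of the $p^i$ and $q^i$ to zero, one at a time. These are at most $k(d-1)<m^2$ maximal steps along edge directions of $R_0$. We arrive at a point $(x+g,u'',\mathbf 0,\mathbf 0)$ and can lift the next step.

If the walk in $P$ starts at a vertex, we start at a vertex of $Q$ above it. If it ends at a vertex $x+g$, then the fiber over $x+g$ is a face of $Q$. The point $(x+g,u'')$ is a vertex of this face, because $(1,u'')$ is a vertex of $G$. So the lift ends at a vertex as well. ∎

## 4 Sound Extensions Can Be Exponentially Larger

The circuits of a polygon are its edge directions, so all of its extensions are complete. We show that a small extension must produce further directions unless the edge directions satisfy an arithmetic relation.

### 4.1 Independent Directions

Let $D$ be a finite set of lines through the origin of $\mathbb R^2$. Choose a spanning vector for each line, and let $[\alpha,\beta]$ be the absolute value of the determinant of the vectors chosen for $\alpha$ and $\beta$. A *relation* on $D$ is a nonzero family of integers $k_{\alpha\beta}$, indexed by the unordered pairs of distinct lines, such that
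$$\sum_{\beta\ne\alpha}k_{\alpha\beta}=0\ \text{ for all }\alpha\in D\qquad\text{and}\qquad\prod_{\{\alpha,\beta\}}[\alpha,\beta]^{k_{\alpha\beta}}=1.$$
For example, two different four-element subsets with the same cross-ratio give a relation. We call $D$ *independent* if it has no relation. By the first condition, this depends neither on the spanning vectors nor on the coordinates of $\mathbb R^2$. Subsets of independent sets are independent.

**Lemma 5.** *For almost every $v$, the edges of $P_v$ have $N$ distinct directions, and these form an independent set.*

*Proof.* Up to a rotation, the directions are spanned by the vectors $a_i-v$. The function $\varphi_{ij}(v)=\det(a_i-v,a_j-v)$ is affine, and its zero set is the line through $a_i$ and $a_j$. These lines are distinct, since no three vertices of $P^\circ$ are collinear. By unique factorization, $\prod\varphi_{ij}^{2k_{ij}}$ is a nonconstant rational function for every nonzero integer family $(k_{ij})$. It equals $1$ only on a null set, and there are countably many families. ∎

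We will use independence in the following form.

**Lemma 6.** *Let $D$ be independent and contain the vertical line. Consider two products with equally many factors, each factor a nonzero difference of slopes of non-vertical lines in $D$. If the products have the same absolute value, then they involve the same unordered pairs of slopes, with the same multiplicities.*

*Proof.* Span the vertical line $\infty$ by $(0,1)$ and the line of slope $a$ by $(1,a)$. Then $[a,b]=|a-b|$ and $[a,\infty]=1$. Let $k_{ab}$ be the difference of the multiplicities of $\{a,b\}$ in the two products, and put $k_{a\infty}=-\sum_bk_{ab}$. Since the products have equally many factors, $\sum_ak_{a\infty}=0$. So this family is a relation unless it is zero. ∎

### 4.2 An Exchange Property

We first need a fact about the pattern of equal entries in a matrix. It is a version of a result on properly colored cycles of length four or six in edge-colored complete bipartite graphs [8]. We include a proof.

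**Lemma 7.** *A nonempty matrix with no constant row and no constant column has a submatrix that, up to permuting rows and columns, is*
$$\begin{pmatrix}a&b\\b'&a'\end{pmatrix}\ \text{ with }\{a,a'\}\cap\{b,b'\}=\emptyset,\qquad\text{or}\qquad\begin{pmatrix}b&a&a\\b&c&b\\c&c&a\end{pmatrix}\ \text{ with }a,b,c\text{ distinct}.$$

*Proof.* Let $\Delta$ be a minimal nonempty submatrix with no constant row or column. It has at least two rows and two columns. If it is $2\times2$, it has the first form.

Otherwise, suppose that it has at least three rows; the case of at least three columns is symmetric. Deleting any row makes some column constant. No column can serve two different rows in this way, as it would then be constant. So there are at least as many columns as rows, and the same argument now applies to the columns. Hence $\Delta$ is square, and each column takes exactly two values. After permuting the columns, row $i$ has a constant value $a_i$ off the diagonal, and $\Delta_{ii}\ne a_i$.

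By minimality, the principal submatrix on $\{i,j\}$ has a constant column. Thus $\Delta_{ii}=a_j$ or $\Delta_{jj}=a_i$, and in either case $a_i\ne a_j$. Column $j$ contains all $a_i$ with $i\ne j$, so $\Delta$ has order three. Each diagonal entry accounts for at most one of the three pairs $\{i,j\}$. After renumbering, the diagonal is therefore $(a_2,a_3,a_1)$. ∎

For an induction, it is convenient to forget right-hand sides. A *configuration* consists of a finite-dimensional real vector space $W$, a linear map $\pi\colon W\to\mathbb R^2$, and a finite family $(z_e)_{e\in E}$ of linear forms on $W$. For $S\subseteq E$, let
$$W_S=\{w\in W:z_e(w)=0\text{ for all }e\in S\},\qquad\Phi(S)=\pi(W_S).$$
Enlarging $S$ can only shrink $\Phi(S)$. If $\Phi(S)$ is a line, we call it a *direction* of the configuration and say that $S$ *represents* it. We write $S+i$ and $S-j$ for adding and removing an element.

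**Lemma 8.** *Suppose that the set $D$ of directions of a configuration is independent. Let $S\ne T$ represent directions, and assume that $\Phi(S\triangle\{e\})\ne\Phi(S)$ for all $e\in S\triangle T$. Then $\Phi(T)\ne\Phi(S)$, and $\Phi(T)=\Phi(S-j+i)$ for some $j\in S\setminus T$ and $i\in T\setminus S$.*

*Proof.* Let $J=S\setminus T$ and $I=T\setminus S$. By assumption, $\Phi(S-j)=\mathbb R^2$ for $j\in J$, and $\Phi(S+i)=\{\mathbf 0\}$ for $i\in I$. Since $\Phi(T)$ is a line and $S\neq T$, both $I$ and $J$ are nonempty. Choose coordinates $\pi=(x_1,x_2)$ in which $\Phi(S)$ is the vertical line $x_1=0$, and restrict all forms to $W_{S\cap T}$.

*Step 1: a normal form.* The form $x_1$ vanishes on the common kernel of the $z_j$ with $j\in J$, so $x_1=\sum_{j\in J}\lambda_jz_j$. In every such expression all $\lambda_j$ are nonzero, because $\Phi(S-j)=\mathbb R^2$. It follows that the forms $u_j=\lambda_jz_j$ are linearly independent. The form $x_2$ is not in their span, because $\Phi(S)\ne\{\mathbf 0\}$.

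For $i\in I$, the condition $\Phi(S+i)=\{\mathbf 0\}$ gives
$$x_2=\mu_iz_i+\sum_{j\in J}\Delta_{ij}u_j$$
for some numbers $\Delta_{ij}$ and some $\mu_i\ne0$. The forms $x_2$ and $u_j$ can take arbitrary values. So for all $I'\subseteq I$ and $J'\subseteq J$,
$$\Phi\big((S\setminus J')\cup I'\big)=\{(\mathbf 1^\top u,\,x_2):\ u\in\mathbb R^{J'},\ x_2\in\mathbb R,\ \Delta_{I'J'}u=x_2\mathbf 1\}.\tag{5}$$
In particular, $S-j+i$ represents the line of slope $\Delta_{ij}$. Hence all entries of $\Delta$ are slopes of lines in $D$.

*Step 2: $\Delta$ has a constant row or column.* Suppose not. Take a submatrix $\Delta'=\Delta_{I'J'}$ as in Lemma 7, and let $\chi(t)=\det(\Delta'-t\mathbf 1\mathbf 1^\top)$. In the two cases, respectively,
$$\begin{aligned}\chi(a)&=-(b-a)(b'-a),&\chi(b)&=-(b-a)(a'-b);\\ \chi(a)&=-(b-a)^2(c-a),&\chi(b)&=(b-a)(c-b)^2.\end{aligned}$$
All these values are nonzero. The equations in (5) can be written as $(\Delta'-a\mathbf 1\mathbf 1^\top)u=(x_2-ax_1)\mathbf 1$ with $x_1=\mathbf 1^\top u$. Thus (5) is the line spanned by
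$$(x_1,x_2)=(\kappa,1+a\kappa),\qquad\text{where }\kappa=\mathbf 1^\top(\Delta'-a\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1,$$
and this line belongs to $D$. The spanning vector satisfies $x_2-ax_1=1$. By the matrix determinant lemma, it also satisfies $x_2-bx_1=1+(a-b)\kappa=\chi(b)/\chi(a)$. So either the line is vertical and $\chi(a)=\chi(b)$, or it has a slope $\sigma\notin\{a,b\}$ with $(\sigma-a)\chi(b)=(\sigma-b)\chi(a)$.

For the $2\times2$ matrix, this gives
$$a'-b=b'-a\qquad\text{or}\qquad(\sigma-a)(a'-b)=(\sigma-b)(b'-a).$$
By Lemma 6, the first equation forces $a'=a$ and $b'=b$, and then $a=b$. The second forces $b'=\sigma=a'$. Both conclusions are false.

For the $3\times3$ matrix, we get
$$(c-b)^2=-(b-a)(c-a)\qquad\text{or}\qquad(\sigma-a)(c-b)^2=-(\sigma-b)(b-a)(c-a).$$
In each equation, the pair $\{b,c\}$ occurs twice on the left and at most once on the right. This again contradicts Lemma 6.

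*Step 3: conclusion.* Apply (5) with $I'=I$ and $J'=J$. If $\Delta$ has a constant row with value $a$, then $\Phi(T)$ is contained in the line of slope $a$. If $\Delta$ has a constant column with value $a$, then $\Phi(T)$ contains that line. In both cases, $\Phi(T)$ is a non-vertical line whose slope is an entry $\Delta_{ij}$. So it equals $\Phi(S-j+i)$. ∎

### 4.3 Counting Directions

A configuration with $m$ forms can have exponentially many directions. Independence reduces this number to $m$. In matroid terms, the directions form a modular line. Modular lines with three or four points are known to restrict the representability of a matroid [13, 16]; here we bound the length of the line instead.

**Proposition 1.** *If a configuration with $m\ge1$ forms has an independent set $D$ of directions, then $|D|\le m$.*

*Proof.* We use induction on $m$. For $m=1$, the two spaces $\Phi(E)\subseteq\Phi(\emptyset)$ include at most one line.

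Let $m\ge2$ and fix $e\in E$. Let $D_+$ consist of the directions whose representing sets all contain $e$, and let $D_-$ consist of those whose representing sets all avoid $e$. Discarding $z_e$ leaves a configuration with direction set $D\setminus D_+$. Restricting to $\ker z_e$ and then discarding $z_e$ leaves one with direction set $D\setminus D_-$. By induction, both sets have at most $m-1$ elements. It therefore suffices to show that $|D_+|\le1$ or $|D_-|\le1$.

For $S\subseteq E$, let
$$\Psi(S)=\{(\pi(w),z_e(w)):w\in W_{S\setminus\{e\}}\}\subseteq\mathbb R^2\times\mathbb R.$$

- If $S$ represents $\alpha\in D_+$, then $\Phi(S-e)=\mathbb R^2$. So $\Psi(S)$ projects onto $\mathbb R^2$ and meets $\mathbb R^2\times\{0\}$ in $\alpha\times\{0\}$. It is thus the graph of a linear form $h_\alpha$ with kernel $\alpha$.
- If $T$ represents $\beta\in D_-$, then $\Phi(T+e)=\{\mathbf 0\}$. So $\Psi(T)$ projects onto $\beta$ and meets $\mathbb R^2\times\{0\}$ trivially. It is thus spanned by a vector $(g_\beta,1)$, where $g_\beta$ spans $\beta$.

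Neither $h_\alpha$ nor $g_\beta$ depends on the representing set. Indeed, if $S\ne S'$ represent the same direction, then by Lemma 8 so does $S\triangle\{e'\}$ for some $e'\in S\triangle S'$. Hence $S$ and $S'$ are joined by a sequence of representing sets in which consecutive sets differ in one element. The corresponding consecutive spaces $\Psi$ are nested and have equal dimension, so they coincide.

Now let $\alpha\in D_+$ and $\beta\in D_-$, and choose representing sets $S$ and $T$ with $|S\triangle T|$ minimal. Lemma 8 applies and shows that some $S-j+i$ represents $\beta$. This set avoids $e$, so $j=e$. Since $\Psi(S-e+i)\subseteq\Psi(S)$, we obtain
$$h_\alpha(g_\beta)=1\qquad\text{for all }\alpha\in D_+,\ \beta\in D_-.$$
If $|D_-|\ge2$, then the vectors $g_\beta$ span $\mathbb R^2$. All $h_\alpha$ then coincide, and so do their kernels. Thus $|D_+|\le1$. ∎

*Proof (of Theorem 4).* Choose $v$ as in Lemma 5. Let $(Q,\pi)$ be a sound extension of $P_v$, with a minimal description $Ay=a,\ By\le b$ that has $m$ inequalities. The space $W=\ker A$, the map $\pi$ and the rows of $B$ form a configuration. By soundness and the first part of Lemma 1, each of its directions is an edge direction of $P_v$. By the second part, all $N$ edge directions occur. Proposition 1 now gives $m\ge N$.

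The map $x\mapsto x/(1-v^\top x)$ divides all slacks of a vertex $x$ by the positive number $1-v^\top x$. This preserves the nonnegative rank of the slack matrix, so $\operatorname{xc}(P_v)=\operatorname{xc}(P)$. For the last statement, take $P$ to be a translate of $P_{1,k}$ and use Lemma 3. ∎

Starting instead from regular polygons, which have extension complexity $O(\log N)$ [1, 7], gives such a gap for every $N$.

The gap also persists in every fixed dimension $d\geq 2$. In a sound extension of $P_v\times[0,1]^{d-2}$, consider the face above $P_v\times\{\mathbf 0\}$. Its circuits are circuits of the whole extension, and the circuits of the product parallel to $P_v$ are those of $P_v$ [4, Proposition 1]. So this face is a sound extension of $P_v$, and the whole extension has at least $N$ facets.

### 4.4 Exceptional Polygons

The word "almost" cannot be dropped from Theorem 4. In fact, an arbitrarily small projective perturbation can increase the size of a smallest sound extension exponentially.

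**Lemma 9.** *The polygon $P_{1,k}$ has a sound extension with at most $3k+4$ facets.*

*Proof.* Use the extension given by (1), by $|x|\le3^k$, and by $\sum_j2^{j-1}s_j\le t\le M$. Let $(x,t,s)$ be a circuit. The polygon has horizontal and vertical edges, so we may assume that $x\ne0$ and $t\ne0$.

The equations that cut out the line spanned by this circuit do not include $t=0$. They must include $t=\sum_j2^{j-1}s_j$, since otherwise $t$ would be free. The remaining equations then cut out a line in $(x,s)$-space. Each of them sets a variable to zero or equates two variables up to sign. They are therefore also satisfied by the sign vector of $(x,s)$, which gives $s_j\in\{0,x,-x\}$ for all $j$. Hence $t/x$ is an integer of absolute value less than $2^k$, and thus the slope of an edge. ∎

## 5 Final Remarks

All circuits of a polytope, and even all of its circuit walks, can be obtained from an extension whose size exceeds the optimum by a factor linear in the dimension. Obtaining *only* its circuits can require as many facets as the polytope itself.

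Extensions that are both sound and complete describe the set of circuits exactly. Corollary 1 and Lemma 9 give small ones, but Theorem 4 shows that their existence is not a projective invariant. We do not know whether cross-polytopes or fixed-shape partition polytopes have such extensions of polynomial size. We also leave open whether, for almost every projective image of a polytope of dimension at least three, every sound and complete extension has at least as many facets as the polytope.
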